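\documentclass[leqno]{amsart}
\usepackage{amssymb, amsmath}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{conjecture}[thm]{Conjecture}

\newcommand{\R}{{\mathbb{R}}}
\newcommand{\W}{{\mathcal{W}}}
\newcommand{\Wc}{{\overline{\mathcal{W}}}}
\newcommand{\Rem}{{\mathcal{R}}}
\newcommand{\one}{{\mathbf{1}}}
\newcommand{\qtq}[1]{\quad\text{#1}\quad}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}

\title[The most stable spectrum]{Rayleigh's principle, the most stable spectrum,\\and the spread of eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which deterministic $n\times n$ self-adjoint matrix $A$ has the eigenvalues that fluctuate least when Gaussian noise is added. For every $n\geq2$ we prove the following:

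(i) For GOE, GUE, and GSE noise, and for Dyson Brownian motion with any $\beta>0$, the covariance matrix of the ordered eigenvalues is smallest, as a quadratic form, precisely when $A$ is scalar. When $\beta\geq 2$, it is a non-decreasing function of each gap in the spectrum of $A$. We deduce this monotonicity from a comparison of cumulant generating functions, for which the restriction $\beta\geq2$ is sharp.

(ii) For GUE noise, widening a gap in the spectrum of $A$ moves any two quantiles of any eigenvalue strictly further apart. The same holds for the density of states.
\end{abstract}

\maketitle

\section{Introduction}

Killip and Vi\c{s}an \cite{KV} asked which self-adjoint matrix $A$ is most likely to be singular after the addition of a Gaussian matrix $X$, and conjectured that the answer is always a multiple of the identity. The quantity they maximize is the density of eigenvalues of $A+X$. It reflects two things: how closely the eigenvalues are packed, and how tightly each one is held in place. We isolate the second. For which $A$ do the eigenvalues of $A+X$ fluctuate least?

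The answer is that the completely degenerate spectrum is the most stable one, for all eigenvalues and all their linear combinations at once. The reason is a nonlinear form of the following classical principle of Rayleigh.

\begin{thm}\label{T:R}
Let $x\in\R^n$ be a random vector with density proportional to
$$
\exp\Bigl\{-\tfrac12|x|^2-\tfrac12\sum_{j<k}\kappa_{jk}(x_j-x_k)^2\Bigr\},\qquad \kappa_{jk}\geq0.
$$
For every $c\in\R^n$, the variance of $c\cdot x$ is a non-increasing function of each $\kappa_{jk}$.
\end{thm}

Indeed,
$$
\Var(c\cdot x)=\max_{D\in\R^n}\Bigl\{2c\cdot D-|D|^2-\sum_{j<k}\kappa_{jk}(D_j-D_k)^2\Bigr\},
$$
and the displacement $D$ that is optimal for the stiffer springs can be tried on the softer ones.

Logarithmic repulsion resembles a spring of stiffness $\beta(\lambda_j-\lambda_k)^{-2}$ between each pair of eigenvalues. A non-scalar $A$ pulls the eigenvalues apart and so softens every spring. This is only motivation, since Theorem~\ref{T:R} is false for general convex interactions; see \cite[\S IV]{BLL}. In Section~\ref{S:2} we show that its proof can nevertheless be carried over to eigenvalues, with a random displacement $D$ supplied by stochastic control.

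In Section~\ref{S:3} we restrict attention to complex noise and compare entire distributions, by an independent argument based on the FKG inequality. Each section contains its own precise statements and its discussion of earlier work.

The effect is already visible for real $2\times2$ matrices. If $A=\diag(-\alpha,\alpha)/\sqrt2$, then the eigenvalues of $A+X$ are
$$
\tfrac1{\sqrt2}\Bigl(Z_0\pm\sqrt{(\alpha+Z_1)^2+Z_2^2}\,\Bigr),
$$
with $Z_0,Z_1,Z_2$ independent standard Gaussians. Each has variance tending to $1$ as $\alpha\to\infty$, while at $\alpha=0$ the variance is $\frac32-\frac\pi4\approx0.71$.

\section{The most stable spectrum}\label{S:2}

Fix $n\geq2$ and write
$$
\W=\{x\in\R^n:x_1<\dots<x_n\},\qquad \Delta(x)=\prod_{j<k}(x_k-x_j),\qquad \one=(1,\dots,1).
$$
For $a,a'\in\Wc$ we write $a\preceq a'$ if $a'-a\in\Wc$, that is, if each gap $a'_{j+1}-a'_j$ is at least $a_{j+1}-a_j$. Note that $0\preceq a$ for every $a\in\Wc$.

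Given $\beta>0$ and $a\in\Wc$, let $\lambda^a$ be the position at time $1$ of Dyson Brownian motion
\begin{equation}\label{E:DBM}
d\lambda_j=dB_j+\tfrac\beta2\sum_{k\neq j}\frac{dt}{\lambda_j-\lambda_k},\qquad \lambda(0)=a.
\end{equation}
This equation has a unique strong solution in $\Wc$; see \cite{CL}. For $\beta=1,2,4$, the vector $\lambda^a$ has the law of the ordered eigenvalues of $A+X$, where $A$ has spectrum $a$ and $X$ is a GOE, GUE, or GSE matrix with density proportional to $e^{-\frac12\tr X^2}$; see \cite{Dyson}.

The density $p_0$ of $\lambda^0$ is proportional to $\Delta(x)^\beta e^{-|x|^2/2}$ on $\W$, and the density of $\lambda^a$ is
\begin{equation}\label{E:dens}
p_a(x)=e^{w_a(x)-\frac12|a|^2}p_0(x),\qtq{where} e^{w_a(x)}=\int e^{x\cdot y}\,d\sigma_a(y).
\end{equation}
Here $\sigma_a$ is a permutation-invariant probability measure on the convex hull of the permutations of $a$, and $w_a(x)$ is jointly continuous in $(a,x)$. In the matrix cases this is Weyl's integration formula, and $\sigma_a$ is the law of the diagonal of a Haar-random conjugate of $A$. For general $\beta$, the process \eqref{E:DBM} is a radial Dunkl process \cite{Demni}, its transition density is given in \cite{RV}, and the existence of $\sigma_a$ is R\"osler's theorem \cite{Rosler}.

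We measure fluctuations through the cumulant generating function
$$
\Lambda_a(h)=\log\E e^{h\cdot\lambda^a},\qquad h\in\R^n,
$$
whose Hessian at $h=0$ is the covariance matrix of $\lambda^a$.

\begin{thm}\label{T:main}
For every $\beta>0$ and $a\in\Wc$, the function $\Lambda_a-\Lambda_0$ is convex. In particular, for every $c\in\R^n$,
\begin{equation}\label{E:main}
\Var(c\cdot\lambda^a)\geq\Var(c\cdot\lambda^0)\qtq{and}\E e^{c\cdot(\lambda^a-\E\lambda^a)}\geq\E e^{c\cdot(\lambda^0-\E\lambda^0)}.
\end{equation}
The variances are equal if and only if $a$ or $c$ is a multiple of $\one$.
\end{thm}

\begin{thm}\label{T:mono}
If $\beta\geq2$ and $a\preceq a'$, then $\Lambda_{a'}-\Lambda_a$ is convex. In particular, $\Var(c\cdot\lambda^{a'})\geq\Var(c\cdot\lambda^a)$ for every $c\in\R^n$. For each $0<\beta<2$, the convexity fails for some pair $a\preceq a'$ with $n=2$.
\end{thm}

The counterexample for $\beta<2$ occurs at large $h$. We do not know whether the variances themselves are monotone in that range.

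Theorem~\ref{T:main} turns limit theorems for the Gaussian $\beta$-ensemble into lower bounds that hold for all deformations. Variance is lower semicontinuous under convergence in law. Hence the edge limit of \cite{RRV} and the bulk central limit theorem of \cite{Gus,BMP} give, for every $\beta>0$,
$$
\liminf_{n\to\infty}\,n^{1/3}\inf_a\Var\lambda^a_n\geq\tfrac\beta2\Var(\mathrm{TW}_\beta),
\qquad
\liminf_{n\to\infty}\,\frac n{\log n}\inf_a\Var\lambda^a_{\lceil n/2\rceil}\geq\tfrac12,
$$
where $\mathrm{TW}_\beta$ is the Tracy--Widom law as normalized in \cite{RRV}.

Limit laws for eigenvalues of $A+X$ have been found under hypotheses on the spectrum of $A$; see, for example, \cite{CP,LS}. Uniformly in $A$, the Wegner estimate of Aizenman, Peled, Schenker, Shamis, and Sodin \cite{APSSS} bounds the one-point function by $C\sqrt n$ for $\beta=1,2$. This gives a lower bound of order $1/n$ for each variance, as does the independence of the trace from the traceless part. The closest earlier result that we know is gap monotonicity: if $a\preceq a'$, then the gaps of $\lambda^{a'}$ stochastically dominate those of $\lambda^a$. Versions of this appear in work of Tsai \cite{Tsai}, Mangoubi and Vishnoi \cite{MV}, and Aggarwal and Huang \cite{AH}. It compares the sizes of the gaps, and our task is to convert it into a comparison of fluctuations.

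Both theorems come from one statement about $m$ coupled layers of $n$ particles. Let $\Omega=\W^m$, with points $x=(x^1,\dots,x^m)$, and let $K$ be the closed convex cone $\overline\Omega$. The \emph{gaps} of a vector $x\in\R^{mn}$ are the numbers $x^r_{j+1}-x^r_j$. We call $V$ \emph{admissible} if $V=+\infty$ off $\Omega$ and, on $\Omega$,
\begin{equation}\label{E:adm}
V(x)=\tfrac12\sum_{r,s}q_{rs}\,x^r\cdot x^s-\ell\cdot x+\Phi(x),\qquad \Phi(x)=\sum_r\sum_{j<k}U_r(x^r_k-x^r_j).
\end{equation}
Here $\ell\in\R^{mn}$, the symmetric matrix $(q_{rs})$ is positive definite with $q_{rs}\leq0$ for $r\neq s$, and
$$
U_r(g)=-\alpha_r\log g+\gamma_rg^{-2}\qtq{with}\alpha_r,\gamma_r\geq0,\quad\alpha_r+\gamma_r>0.
$$
The essential feature is that $U_r''$ is positive and decreasing. We call $w\in C^\infty(\R^{mn})$ \emph{spreading} if $\nabla w$ is bounded and $\nabla w(x)\in K$ for all $x\in\Omega$. Finally, $\nu_G$ denotes the probability measure with density proportional to $e^{-G}$.

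\begin{prop}\label{P:R}
If $V$ is admissible and $w$ is convex and spreading, then
$$
\Xi(h)=\log\int e^{h\cdot x}\,d\nu_{V-w}-\log\int e^{h\cdot x}\,d\nu_V
$$
is a convex function of $h\in\R^{mn}$.
\end{prop}

We will twice use Nagumo's invariance criterion. Consider an ODE whose right side is continuous, and locally Lipschitz in the unknown. Suppose that at each point of $K$, every vanishing gap has non-negative time derivative. Then solutions that start in $K$ remain there.

The first lemma is the form of gap monotonicity that we need. Its proof follows the coupling argument of the works just cited.

\begin{lmm}\label{L:gap}
If $V$ is admissible and $w$ is spreading, then $\int x\,d\nu_{V-w}-\int x\,d\nu_V\in K$.
\end{lmm}

\begin{proof}
By dominated convergence, we may assume that all $\gamma_r>0$. Let $G$ be $V$ or $V-w$, and consider the diffusion $dy=-\nabla G(y)\,dt+\sqrt2\,dB$ in $\Omega$. Let $\delta(x)$ be the smallest gap of $x$. Every $U_r'$ is negative, so pairing $\nabla\Phi$ with the vector whose $(r,j)$ entry is $j$ shows that $|\nabla\Phi|\geq C^{-1}\delta^{-3}$. Also $\tr\nabla^2\Phi\leq C(1+\delta^{-4})$. Consequently,
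$$
\tr\nabla^2G-|\nabla G|^2\leq C(1+|x|^2)\qtq{and}G\geq C^{-1}(|x|^2+\delta^{-2})-C.
$$
Thus $G$, plus a constant, is a Lyapunov function, and the diffusion stays in $\Omega$ for all time. It is elliptic on a connected set and reversible with respect to $\nu_G$, so it converges in law to $\nu_G$.

Let $y$ and $y+\zeta$ be the diffusions for $V$ and $V-w$, with the same starting point and the same Brownian motion. Then $\zeta(0)=0$ and
\begin{equation}\label{E:lin}
\dot\zeta^r_j=-\sum_sq_{rs}\zeta^s_j+\sum_{k\neq j}\kappa^r_{jk}\,(\zeta^r_k-\zeta^r_j)+f^r_j,
\end{equation}
where $f=\nabla w(y+\zeta)\in K$ and
$$
\kappa^r_{jk}=\int_0^1U_r''\bigl(|(y+\tau\zeta)^r_k-(y+\tau\zeta)^r_j|\bigr)\,d\tau.
$$
We regard $f$ and $\kappa$ as given continuous functions of time. Since $y+\tau\zeta\in\Omega$ and $U_r''$ is decreasing, $\kappa^r_{j+1,k}-\kappa^r_{jk}$ is non-negative for $k>j+1$ and non-positive for $k<j$. At a point $\zeta\in K$ with $\zeta^r_{j+1}=\zeta^r_j$, equation \eqref{E:lin} gives
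\begin{align*}
\dot\zeta^r_{j+1}-\dot\zeta^r_j={}&\sum_{s\neq r}|q_{rs}|(\zeta^s_{j+1}-\zeta^s_j)+\sum_{k\neq j,j+1}(\kappa^r_{j+1,k}-\kappa^r_{jk})(\zeta^r_k-\zeta^r_j)\\
&+(f^r_{j+1}-f^r_j),
\end{align*}
and every term is non-negative. Hence $\zeta(t)\in K$ for all $t$. Letting $t\to\infty$, we see that each gap is stochastically larger under $\nu_{V-w}$ than under $\nu_V$.
\end{proof}

Next we recall the variational formula that replaces the one in the Introduction. It goes back to F\"ollmer \cite{Follmer} and Bou\'e--Dupuis \cite{BD}. The device of combining optimal drifts for several problems comes from Borell's proof of the Pr\'ekopa--Leindler inequality \cite{Borell}.

Let $B$ be a standard Brownian motion in $\R^{mn}$ with filtration $(\mathcal F_t)$. Let $G=V-w$, with $V$ admissible and $w$ spreading (possibly zero), and put $F=\frac12|x|^2-G$. For every adapted $u$ with $\E\int_0^1|u_t|^2\,dt<\infty$,
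\begin{equation}\label{E:BD}
\log\E e^{F(B_1)}\geq\E\Bigl[F\Bigl(B_1+\int_0^1u_t\,dt\Bigr)-\tfrac12\int_0^1|u_t|^2\,dt\Bigr],
\end{equation}
provided the term containing $F$ on the right is integrable. This follows from \cite[Proposition~1]{Lehec} and the non-negativity of relative entropy.

To describe the optimizer, let $M^G_t(z)$ be the mean of the probability measure with density proportional to
\begin{equation}\label{E:cond}
\exp\Bigl\{F(x)-\frac{|x-z|^2}{2(1-t)}\Bigr\}\ \propto\ \exp\Bigl\{-G(x)-\frac{t|x|^2-2z\cdot x}{2(1-t)}\Bigr\}.
\end{equation}
The \emph{F\"ollmer process} of $G$ is the solution of
\begin{equation}\label{E:Fol}
\xi_t=B_t+\int_0^tu_s\,ds,\qquad u_t=\frac{M^G_t(\xi_t)-\xi_t}{1-t}.
\end{equation}
The drift is smooth on $[0,1)\times\R^{mn}$, so pathwise uniqueness holds. By \cite[Theorem~4]{Lehec}, there is then a strong solution on $[0,1]$, its law is Wiener measure reweighted by a multiple of $e^{F(\xi_1)}$, and $u$ gives equality in \eqref{E:BD}. In particular, $\xi_1$ has law $\nu_G$, and its conditional law given $\mathcal F_t$ is \eqref{E:cond} with $z=\xi_t$.

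We need two further properties of this drift:
\begin{equation}\label{E:drift}
u_t=\E[\nabla F(\xi_1)\,|\,\mathcal F_t]\qtq{and}\|u_t\|_{L^q}\leq C_q(1-t)^{-1/2}\quad\text{for all }q<\infty.
\end{equation}
The first is an integration by parts in \eqref{E:cond}. There is no boundary term because $e^{-G}$ vanishes continuously on $\partial\Omega$. Moreover, $\nabla F\in L^p(\nu_G)$ for some $p>1$, because $g^{\alpha_r-p}e^{-\gamma_r/g^2}$ is integrable at $g=0$ when $p$ is close to $1$. For the second property, note that $\xi$ is a Brownian bridge given $\xi_1$. Thus $\|\xi_1-\xi_t\|_{L^q}\leq C_q\sqrt{1-t}$, while $(1-t)u_t=\E[\xi_1-\xi_t\,|\,\mathcal F_t]$.

\begin{lmm}\label{L:couple}
Let $V$ be admissible and $w$ spreading. If $\xi$ and $\eta$ are the F\"ollmer processes of $V$ and $V-w$, driven by the same Brownian motion, then $\eta_1-\xi_1\in K$ almost surely.
\end{lmm}

\begin{proof}
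The difference $\zeta=\eta-\xi$ vanishes at $t=0$ and satisfies
$$
(1-t)\dot\zeta=\bigl[M^{V-w}_t(\xi_t+\zeta)-M^V_t(\xi_t)\bigr]-\zeta\qquad\text{for }0\leq t<1.
$$
The function $V(x)+\frac{t|x|^2-2\xi_t\cdot x}{2(1-t)}$ is admissible. If $\zeta\in K$, then $w(x)+\frac{\zeta\cdot x}{1-t}$ is spreading, so Lemma~\ref{L:gap} places the bracketed vector in $K$. The term $-\zeta$ contributes nothing to the derivative of a vanishing gap. Thus $\zeta_t\in K$ for $t<1$, and by continuity also for $t=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:R}]
Adding a linear function to $V$ preserves admissibility. It therefore suffices to show that $\Xi$ lies above its tangent plane at $h=0$.

Fix $h$. Let $u$, $u+d$, and $v$ be the drifts of the F\"ollmer processes of $V$, $V-h\cdot x$, and $V-w$, all driven by $B$. Denote their endpoints by $\xi$, $\xi+D$, and $\eta$, so that $D=\int_0^1d_t\,dt$. Put $F=\frac12|x|^2-V$, and write
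$$
\Rem_f(x,D)=f(x+D)-f(x)-\nabla f(x)\cdot D
$$
for the Taylor remainder of a function $f$. By \eqref{E:drift}, H\"older's inequality, and Fubini's theorem,
\begin{equation}\label{E:cross}
\E\int_0^1u_t\cdot d_t\,dt=\E[\nabla F(\xi)\cdot D],\qquad \E\int_0^1v_t\cdot d_t\,dt=\E[\nabla(F+w)(\eta)\cdot D].
\end{equation}
Subtracting the equality case of \eqref{E:BD} for $V$ from that for $V-h\cdot x$ gives
\begin{equation}\label{E:stiff}
\log\int e^{h\cdot x}\,d\nu_V=\E\Bigl[h\cdot(\xi+D)+\Rem_F(\xi,D)-\tfrac12\int_0^1|d_t|^2\,dt\Bigr],
\end{equation}
in which every term is integrable.

We now try the same displacement on the softer system. The drift $v+d$ has endpoint $\eta+D=(\xi+D)+(\eta-\xi)$, which lies in $\Omega$ by Lemma~\ref{L:couple}. Taylor's formula reads
$$
\Rem_\Phi(x,D)=\sum_r\sum_{j<k}(D^r_k-D^r_j)^2\int_0^1(1-\tau)\,U_r''\bigl((x+\tau D)^r_k-(x+\tau D)^r_j\bigr)\,d\tau.
$$
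Since $\eta-\xi\in K$ and $U_r''$ is positive and decreasing, $0\leq\Rem_\Phi(\eta,D)\leq\Rem_\Phi(\xi,D)$. The function $F+\Phi$ is quadratic, so its remainder does not depend on $x$. Hence
\begin{equation}\label{E:soft}
\Rem_F(\eta,D)\geq\Rem_F(\xi,D).
\end{equation}
The two-sided bound on $\Rem_\Phi(\eta,D)$ also shows that $F(\eta+D)$ is integrable.

Apply \eqref{E:BD} for $V-h\cdot x-w$ with the drift $v+d$, and subtract the equality case for $V-w$. Using \eqref{E:cross}, we obtain
$$
\log\int e^{h\cdot x}\,d\nu_{V-w}\geq\E\Bigl[h\cdot(\eta+D)+\Rem_{F+w}(\eta,D)-\tfrac12\int_0^1|d_t|^2\,dt\Bigr].
$$
Finally, subtract \eqref{E:stiff} and use \eqref{E:soft}. As $\Xi(0)=0$ and $\nabla\Xi(0)=\E\eta-\E\xi$, the result is
\begin{equation}\label{E:deficit}
\Xi(h)-\Xi(0)-h\cdot\nabla\Xi(0)\geq\E\Rem_w(\eta,D).
\end{equation}
The right side is non-negative because $w$ is convex.
\end{proof}

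\begin{proof}[Proof of Theorem~\ref{T:main}]
Take $m=1$, $V=\frac12|x|^2-\beta\log\Delta$, and $w=w_a$. By \eqref{E:dens}, $w$ is smooth, convex, and symmetric, with bounded gradient. Monotonicity of $\nabla w$, applied to $x$ and its image under a transposition, gives $(x_k-x_j)(\partial_kw-\partial_jw)\geq0$. Thus $w$ is spreading, and Proposition~\ref{P:R} shows that $\Xi=\Lambda_a-\Lambda_0$ is convex. The Hessian and the tangent plane of $\Xi$ at $0$ yield \eqref{E:main}.

If $a$ is a multiple of $\one$, then $\lambda^a$ is a translate of $\lambda^0$. If $c=\one$, then $\Var(c\cdot\lambda^a)=n$ for all $a$, by \eqref{E:DBM}. It remains to prove strict inequality when neither $a$ nor $c$ is a multiple of $\one$. Let $\Pi$ be the orthogonal projection onto $\one^\perp$.

Differences of points in the support of $\sigma_a$ span a permutation-invariant subspace of $\one^\perp$, which must be $\{0\}$ or $\one^\perp$. In the first case, $\sigma_a$ is the point mass at $\bar a\one$, where $\bar a=\frac1n\sum a_j$. Then $\int p_a=1$ forces $|a|^2=n\bar a^2$, which we have excluded. Now $\nabla^2w(x)$ is the covariance of a measure equivalent to $\sigma_a$. So on each ball it is bounded below by a positive multiple of $\Pi$.

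Take $h=\eps c$ in the preceding proof, with $\eps\downarrow0$. In the present case $\Rem_F=-\Rem_\Phi\leq0$, so \eqref{E:stiff} gives
$$
\tfrac12\E|D|^2\leq\tfrac12\E\int_0^1|d_t|^2\,dt\leq h\cdot\nabla\Lambda_0(h)-\Lambda_0(h)=O(\eps^2).
$$
Also $\E D=\eps\Sigma c+O(\eps^2)$, where $\Sigma$ is the covariance matrix of $\lambda^0$. This matrix is invertible, and $\Sigma\one=\one$ because $p_0$ has a standard Gaussian factor in the direction of $\one$. Hence $\Pi\Sigma c\neq0$, and $\E|\Pi D|\geq2\delta\eps$ for some $\delta>0$ and all small $\eps$.

Let $\mathcal E=\{|\eta|\leq L,\ |D|\leq1\}$, and note that $\eta$ does not depend on $\eps$. If $L$ is large and $\eps$ small, then Cauchy--Schwarz gives $\E[|D|;\mathcal E^c]\leq\delta\eps$, and so $\E[|\Pi D|^2;\mathcal E]\geq\delta^2\eps^2$. The right side of \eqref{E:deficit} is therefore at least a positive multiple of $\eps^2$. This proves that $c\cdot\nabla^2\Xi(0)c>0$.
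\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:mono}]
Put $\theta=\beta/2$, and suppose first that $\theta\geq1$. By \eqref{E:dens}, $\Lambda_a(h)$ is continuous in $a$, so we may assume that $a,a'\in\W$. The particles in \eqref{E:DBM} then never collide. Their drift is $\nabla\log\Delta^\theta$, and
$$
\tfrac12\tr\nabla^2(\Delta^\theta)=P\,\Delta^\theta\qtq{with}P(x)=\theta(\theta-1)\sum_{j<k}(x_k-x_j)^{-2}.
$$
Girsanov's theorem thus gives, with $Z_t=a+B_t$,
\begin{equation}\label{E:FK}
e^{\Lambda_a(h)}=\Delta(a)^{-\theta}\,\E\Bigl[e^{h\cdot Z_1}\Delta(Z_1)^\theta e^{-\int_0^1P(Z_t)\,dt};\ Z_t\in\W\text{ for all }t\leq1\Bigr].
\end{equation}
This expression is continuous as $\theta\downarrow1$, so we may also assume that $\theta>1$.

Sample the path at the times $r/m$. That is, set $x^0=a$ and define, on $\W^m$,
$$
V_a(x)=\frac m2\sum_{r=1}^m|x^r-x^{r-1}|^2+\frac1m\sum_{r=1}^mP(x^r)-\theta\log\Delta(x^m).
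$$
Up to additive constants, $V_a$ is admissible and $V_{a'}=V_a-w$ with $w(x)=m(a'-a)\cdot x^1$. This $w$ is linear and spreading. By Proposition~\ref{P:R},
\begin{equation}\label{E:disc}
h\longmapsto\log\int e^{h\cdot x^m}\,d\nu_{V_{a'}}-\log\int e^{h\cdot x^m}\,d\nu_{V_a}
\end{equation}
is convex on $\R^n$. Almost surely, the path $Z$ either stays in $\W$ throughout $[0,1]$, in which case the Riemann sums of $P(Z_t)$ converge, or spends an interval of time outside $\Wc$. Since $P\geq0$, dominated convergence and \eqref{E:FK} show that \eqref{E:disc} tends to $\Lambda_{a'}-\Lambda_a$ as $m\to\infty$. The limit is therefore convex.

Now let $0<\theta<1$, $n=2$, and $a=(-\alpha,\alpha)/\sqrt2$ with $\alpha>0$. The variable $g=(\lambda_2-\lambda_1)/\sqrt2$ performs a Bessel process of dimension $2\theta+1$ started at $\alpha$. Its density at time $1$ is proportional to $g^{\theta+1/2}I_{\theta-1/2}(\alpha g)e^{-g^2/2}$. The second derivative of $s\mapsto\log\E e^{sg}$ is the variance of $g$ after reweighting by $e^{sg}$.

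Fix $z>0$ and take $\alpha=z/s$. The reweighted density is proportional to
$$
\exp\bigl\{-\tfrac12(g-s)^2+\chi_z(g/s)\bigr\},\qtq{where}\chi_z(y)=(\theta+\tfrac12)\log y+\log I_{\theta-1/2}(zy).
$$
Expanding $\chi_z$ about $y=1$, we find that the variance is $1+s^{-2}\chi_z''(1)+O_z(s^{-3})$ as $s\to\infty$. The classical expansion
$$
\log I_{\theta-1/2}(z)=z-\tfrac12\log(2\pi z)+\frac{\theta(1-\theta)}{2z}+O(z^{-2})\qquad\text{as }z\to\infty
$$
holds in a sector and so may be differentiated. It gives
$$
\chi_z''(1)=-\theta+\theta(1-\theta)z^{-1}+O(z^{-2}).
$$
Thus $\chi_{2z}''(1)<\chi_z''(1)$ for large $z$. Fixing such a $z$ and then taking $s$ large, we see that $\Lambda_{2a}-\Lambda_a$ has a negative second derivative at $h=(-s,s)/\sqrt2$, although $a\preceq2a$.
\end{proof}

\section{The spread of eigenvalues}\label{S:3}

A large variance does not prevent a random variable from being very likely to fall in some short interval. The question of \cite{KV} concerns exactly such events, so it calls for a finer comparison. In this section we provide one for $\beta=2$. Throughout, $X$ is a GUE matrix, $A=\diag(a)$ with $a\in\Wc$, and $n\geq2$.

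Fix a probability vector $(\pi_1,\dots,\pi_n)$. Choose an index $k$ with probability $\pi_k$, independently of $X$, and let $\rho_a$ be the density of the $k$th smallest eigenvalue of $A+X$. It is smooth and positive. If $\pi$ is a point mass, then $\rho_a$ describes one eigenvalue. If $\pi$ is uniform, then $n\rho_a$ is the one-point function $R^{(1)}_a$. Let $Q_a:(0,1)\to\R$ be the quantile function of $\rho_a$.

We will show that $Q_{a'}-Q_a$ is non-decreasing when $a\preceq a'$. This relation between two laws is known as the dispersive order. For the empirical measures of $a$ and $a'$, it is exactly the relation $a\preceq a'$. Our result is thus a matrix counterpart of the theorem of Lewis and Thompson \cite{LT} that adding independent noise with a log-concave density preserves the dispersive order.

The proof rests on total positivity, which was used to study dependence between Wishart eigenvalues by Dykstra and Hewett \cite{DH}. A function $f\geq0$ on $\R^N$ is called $\mathrm{MTP}_2$ if
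$$
f(x\vee y)f(x\wedge y)\geq f(x)f(y),
$$
where the maximum and minimum are taken coordinatewise. Examples are functions of one coordinate and log-concave functions of a difference of two coordinates. The class is closed under products, pointwise limits, and integration over some of the variables. The FKG inequality states that under an $\mathrm{MTP}_2$ probability density, square-integrable coordinatewise non-decreasing functions have non-negative covariance. For these facts, see \cite{KR}. We also need the following standard consequence.

\begin{lmm}\label{L:TP}
The function $\det[e^{b_i\mu_j}]_{i,j=1}^N$, restricted to $b_1<\dots<b_N$ and $\mu_1<\dots<\mu_N$ and extended by zero, is $\mathrm{MTP}_2$ in all $2N$ variables.
\end{lmm}

\begin{proof}
Up to factors depending on single coordinates, this is $\det[e^{-(b_i-\mu_j)^2/2}]$. By the Karlin--McGregor formula \cite{KM}, the latter equals $e^{-|b-\mu|^2/2}$ times the probability that independent Brownian bridges from $b_i$ to $\mu_i$ remain ordered. Requiring order only at the times $r/m$, and sending $m\to\infty$, exhibits it as a limit of constant multiples of
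$$
\int\prod_{r=1}^m\prod_ie^{-\frac m2(z^r_i-z^{r-1}_i)^2}\prod_{r=0}^m\prod_{i<N}1_{\{z^r_{i+1}-z^r_i>0\}}\,dz^1\cdots dz^{m-1},
$$
where $z^0=b$ and $z^m=\mu$. Each factor is a log-concave function of a difference of two coordinates.
\end{proof}

Let $\psi$ be a unit eigenvector for the chosen eigenvalue, and write $\E_x$ and $\Cov_x$ for expectation and covariance given that this eigenvalue equals $x$. The next lemma says that the higher we find the eigenvalue, the more its eigenvector leans toward the upper eigenspaces of $A$.

\begin{lmm}\label{L:overlap}
Let $a,c\in\Wc$, neither a multiple of $\one$, and let $C=\diag(c)$. Then $v(x)=\E_x\langle\psi,C\psi\rangle$ satisfies $v'(x)>0$ for all $x\in\R$.
\end{lmm}

\begin{proof}
Write $A+X=xI+U\diag(0,\mu)U^*$, where $\mu_1<\dots<\mu_{n-1}$ and $U$ is unitary with first column $\psi$. The chosen index is then $k(\mu)=1+\#\{j:\mu_j<0\}$. By Weyl's integration formula, the conditional density of $(\mu,U)$ given $x$, relative to Lebesgue and Haar measure, is proportional to
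\begin{equation}\label{E:Palm}
\pi_{k(\mu)}\,\Delta(\mu)^2\,e^{\tr(AU\diag(0,\mu)U^*)}\prod_j\mu_j^2\,e^{-\frac12\mu_j^2-x\mu_j}.
\end{equation}
Differentiating in $x$ gives
\begin{equation}\label{E:vprime}
v'(x)=-\Cov_x\bigl(\langle\psi,C\psi\rangle,\ \mu_1+\dots+\mu_{n-1}\bigr).
\end{equation}

We claim that for every coordinatewise non-decreasing Lipschitz function $g$,
\begin{equation}\label{E:claim}
\Cov_x\bigl(\langle\psi,C\psi\rangle,\,g(\mu)\bigr)\leq0.
\end{equation}
By continuity in $a$, it suffices to prove this for $a\in\W$. Let $b_1<\dots<b_{n-1}$ be the eigenvalues of the compression of $A$ to $\psi^\perp$. Cramer's rule gives $\langle\psi,(z-A)^{-1}\psi\rangle=\prod_j(z-b_j)/\prod_l(z-a_l)$, and so
$$
t_l:=|\psi_l|^2=\frac{\prod_j(a_l-b_j)}{\prod_{i\neq l}(a_l-a_i)}.
$$
Under Haar measure, $b$ has density proportional to $\Delta(b)$ on the box $\prod_j(a_j,a_{j+1})$; see \cite{Bar}. On this box $\partial t_l/\partial b_j=t_l/(b_j-a_l)$. Since $\sum_lt_l=1$, it follows that
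\begin{equation}\label{E:dec}
\frac{\partial}{\partial b_j}\langle\psi,C\psi\rangle=\sum_l\frac{(c_l-c_j)\,t_l}{b_j-a_l}\leq0.
\end{equation}
Indeed, for $l\leq j$ we have $c_l\leq c_j$ and $a_l<b_j$, while for $l>j$ both inequalities are reversed.

Now integrate \eqref{E:Palm} over the last $n-1$ columns of $U$. By the Harish-Chandra--Itzykson--Zuber formula \cite{IZ}, the exponential of the trace averages to a constant times $\det[e^{b_i\mu_j}]/(\Delta(b)\Delta(\mu))$. The two factors $\Delta(b)$ cancel, so the conditional density of $(b,\mu)$ is proportional to
$$
\pi_{k(\mu)}\,\det[e^{b_i\mu_j}]\,\prod_{i<j}(\mu_j-\mu_i)_+\,\prod_j1_{(a_j,a_{j+1})}(b_j)\,\mu_j^2\,e^{-\frac12\mu_j^2-x\mu_j}.
$$
For ordered $\mu$ and $\mu'$, the indices $k(\mu\vee\mu')$ and $k(\mu\wedge\mu')$ are $k(\mu)$ and $k(\mu')$ in some order. Together with Lemma~\ref{L:TP}, this shows that the density is $\mathrm{MTP}_2$. The FKG inequality and \eqref{E:dec} now give \eqref{E:claim}. By \eqref{E:vprime}, $v'\geq0$.

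We return to general $a$ and suppose that $v'(x)=0$ for some $x$. For $\chi\in C_c^\infty(\R^{n-1})$ and small $\eps$, both functions $\sum\mu_j\pm\eps\chi(\mu)$ are allowed in \eqref{E:claim}. Hence $\Cov_x(\langle\psi,C\psi\rangle,\chi(\mu))=0$ for all such $\chi$. This means that
$$
f(\mu)=\frac{\int\langle\psi,C\psi\rangle\,e^{\tr(AU\diag(0,\mu)U^*)}\,dU}{\int e^{\tr(AU\diag(0,\mu)U^*)}\,dU}
$$
is constant on a non-empty open set. Being real-analytic, it is constant on $\R^{n-1}$. However, at $\mu=(-\tau,\dots,-\tau)$ the weight is proportional to $e^{\tau\langle\psi,A\psi\rangle}$, and under Haar measure $(t_l)$ is uniform on the simplex. Thus
$$
\frac{d}{d\tau}\Big|_{\tau=0}f(-\tau,\dots,-\tau)=\Cov\Bigl(\sum_lc_lt_l,\sum_la_lt_l\Bigr)=\sum_{i<l}\frac{(c_l-c_i)(a_l-a_i)}{n^2(n+1)}>0,
$$
which is a contradiction.
\end{proof}

The main result of this section follows by moving along the segment from $a$ to $a'$.

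\begin{thm}\label{T:disp}
Let $\beta=2$ and $a\preceq a'$, with $a'-a$ not a multiple of $\one$. Then for every choice of $\pi$,
$$
\rho_{a'}\bigl(Q_{a'}(p)\bigr)<\rho_a\bigl(Q_a(p)\bigr)\qquad\text{for all }0<p<1.
$$
Equivalently, the increasing map $T$ that carries $\rho_{a'}$ to $\rho_a$ satisfies $0<T'<1$. In particular, $Q_{a'}-Q_a$ is strictly increasing.
\end{thm}

\begin{proof}
Let $c=a'-a$ and $a(s)=a+sc$. For $0<s\leq1$, the vector $a(s)$ lies in $\Wc$ and is not a multiple of $\one$. Let $N(s,x)$ be the distribution function of $\rho_{a(s)}$, which is smooth in both variables. Let $v_s$ be the function of Lemma~\ref{L:overlap} for $a(s)$ and $c$.

The eigenvalues of $A+sC+X$ are Lipschitz in $s$, and for each $s$ they are almost surely simple. By first-order perturbation theory, the chosen one has derivative $\langle\psi,C\psi\rangle$. Thus for $\phi\in C_c^\infty(\R)$,
$$
\frac d{ds}\int\phi\,\rho_{a(s)}\,dx=\int\phi'\,v_s\,\rho_{a(s)}\,dx,
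$$
and so $\partial_sN=-v_s\,\partial_xN$. Differentiating $N(s,Q_{a(s)}(p))=p$ gives $\partial_sQ_{a(s)}=v_s(Q_{a(s)})$. Therefore
$$
\partial_s\log Q_{a(s)}'(p)=v_s'\bigl(Q_{a(s)}(p)\bigr)>0.
$$
It remains to integrate over $0<s<1$ and use $Q_a'=1/\rho_a(Q_a)$ and $T=Q_a\circ Q_{a'}^{-1}$.
\end{proof}

We record two consequences of the comparison with the zero matrix. As $T$ shortens intervals, every Hermitian $A$, every $k$, and every $\eps>0$ satisfy the sharp small-ball bound
$$
\sup_x\mathbb P\bigl\{|\lambda_k(A+X)-x|\leq\eps\bigr\}\leq\sup_x\mathbb P\bigl\{|\lambda_k(X)-x|\leq\eps\bigr\}.
$$
Next, taking $\pi$ uniform shows that for non-scalar $A$ the whole one-point function is a stretched copy of that of the GUE:
$$
R^{(1)}_a(x)=R^{(1)}_0\bigl(T(x)\bigr)\,T'(x)\qtq{with}0<T'<1.
$$
In particular, $R^{(1)}_a(0)<\max R^{(1)}_0$. The maxima of $R^{(1)}_0$ were located by Sonin's argument in \cite[Theorem~3.4]{KV}, so the case $\beta=2$ of \cite[Conjecture~3.5]{KV} follows.

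Our proof of Theorem~\ref{T:disp} depends on the determinant in Lemma~\ref{L:TP}, and we have not been able to extend it to other values of $\beta$. In view of Theorem~\ref{T:main}, we expect at least the following.

\begin{conjecture}
For $a=0$, the conclusion of Theorem~\ref{T:disp} holds for Dyson Brownian motion with every $\beta>0$.
\end{conjecture}

This would imply that the most stably singular matrix is scalar for every $\beta>0$.

\begin{thebibliography}{99}

\bibitem{AH} A. Aggarwal and J. Huang, \emph{Strong characterization for the Airy line ensemble}, arXiv:2308.11908.

\bibitem{APSSS} M. Aizenman, R. Peled, J. Schenker, M. Shamis, and S. Sodin, \emph{Matrix regularizing effects of Gaussian perturbations}, Commun. Contemp. Math. \textbf{19} (2017).

\bibitem{Bar} Yu. Baryshnikov, \emph{GUEs and queues}, Probab. Theory Related Fields \textbf{119} (2001).

\bibitem{Borell} C. Borell, \emph{Diffusion equations and geometric inequalities}, Potential Anal. \textbf{12} (2000).

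\bibitem{BD} M. Bou\'e and P. Dupuis, \emph{A variational representation for certain functionals of Brownian motion}, Ann. Probab. \textbf{26} (1998).

\bibitem{BMP} P. Bourgade, K. Mody, and M. Pain, \emph{Optimal local law and central limit theorem for $\beta$-ensembles}, Comm. Math. Phys. \textbf{390} (2022).

\bibitem{BLL} H. J. Brascamp, E. H. Lieb, and J. L. Lebowitz, \emph{The statistical mechanics of anharmonic lattices}, Bull. Inst. Internat. Statist. \textbf{46} (1975).

\bibitem{CP} M. Capitaine and S. P\'ech\'e, \emph{Fluctuations at the edges of the spectrum of the full rank deformed GUE}, Probab. Theory Related Fields \textbf{165} (2016).

\bibitem{CL} E. C\'epa and D. L\'epingle, \emph{Diffusing particles with electrostatic repulsion}, Probab. Theory Related Fields \textbf{107} (1997).

\bibitem{Demni} N. Demni, \emph{Radial Dunkl processes: existence, uniqueness and hitting time}, C. R. Math. Acad. Sci. Paris \textbf{347} (2009).

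\bibitem{DH} R. L. Dykstra and J. E. Hewett, \emph{Positive dependence of the roots of a Wishart matrix}, Ann. Statist. \textbf{6} (1978).

\bibitem{Dyson} F. J. Dyson, \emph{A Brownian-motion model for the eigenvalues of a random matrix}, J. Math. Phys. \textbf{3} (1962).

\bibitem{Follmer} H. F\"ollmer, \emph{An entropy approach to the time reversal of diffusion processes}, Lecture Notes in Control and Inform. Sci. \textbf{69}, Springer, 1985.

\bibitem{Gus} J. Gustavsson, \emph{Gaussian fluctuations of eigenvalues in the GUE}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{41} (2005).

\bibitem{IZ} C. Itzykson and J.-B. Zuber, \emph{The planar approximation. II}, J. Math. Phys. \textbf{21} (1980).

\bibitem{KM} S. Karlin and J. McGregor, \emph{Coincidence probabilities}, Pacific J. Math. \textbf{9} (1959).

\bibitem{KR} S. Karlin and Y. Rinott, \emph{Classes of orderings of measures and related correlation inequalities. I}, J. Multivariate Anal. \textbf{10} (1980).

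\bibitem{KV} R. Killip and M. Vi\c{s}an, \emph{Sonin's argument, the shape of solitons, and the most stably singular matrix}, arXiv preprint, November 2018.

\bibitem{LS} J. O. Lee and K. Schnelli, \emph{Edge universality for deformed Wigner matrices}, Rev. Math. Phys. \textbf{27} (2015).

\bibitem{Lehec} J. Lehec, \emph{Representation formula for the entropy and functional inequalities}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{49} (2013). Numbering as in arXiv:1006.3028.

\bibitem{LT} T. Lewis and J. W. Thompson, \emph{Dispersive distributions, and the connection between dispersivity and strong unimodality}, J. Appl. Probab. \textbf{18} (1981).

\bibitem{MV} O. Mangoubi and N. K. Vishnoi, \emph{Private covariance approximation and eigenvalue-gap bounds for complex Gaussian perturbations}, arXiv:2306.16648.

\bibitem{RRV} J. A. Ram\'irez, B. Rider, and B. Vir\'ag, \emph{Beta ensembles, stochastic Airy spectrum, and a diffusion}, J. Amer. Math. Soc. \textbf{24} (2011).

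\bibitem{Rosler} M. R\"osler, \emph{Positivity of Dunkl's intertwining operator}, Duke Math. J. \textbf{98} (1999).

\bibitem{RV} M. R\"osler and M. Voit, \emph{Markov processes related with Dunkl operators}, Adv. in Appl. Math. \textbf{21} (1998).

\bibitem{Tsai} L.-C. Tsai, \emph{Infinite dimensional stochastic differential equations for Dyson's model}, Probab. Theory Related Fields \textbf{166} (2016).

\end{thebibliography}

\end{document}
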